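\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{quest}[defi]{Question}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\sspace}{ss}
\newcommand{\compr}{\mathrm{Comp}_{\mathrm R}}
\newcommand{\Cls}{\mathcal{CLS}}
\newcommand{\Usat}{\mathcal{USAT}}
\newcommand{\PP}{\mathbb P}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ol}{\overline}

\begin{document}

\title{Resolution lower bounds for all subquadratic\\
representations of an XOR-constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
New variables can shorten resolution proofs exponentially, and size lower
bounds usually concern one particular translation of a problem into CNF. We
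prove a lower bound in which the translation of a long constraint is
arbitrary, apart from its size.

Let $F$ be any CNF-representation of $v_1\oplus\dots\oplus v_n=1$ with $N$
variables and length at most $2^{cn/\log n}$, for a small constant $c>0$. Add
the standard translation of the opposite equation, with the variables in a
random order chosen independently of $F$. Then with high probability every
resolution refutation has size $\exp(\Omega(n^2/(N\log^6 n)))$. This is
exponential for $N\le n^{2-\ve}$. The new variables of $F$ may depend on all
inputs, and need not be determined by them. For every polynomial $N$, the
asymmetric width, semantic space and hardness are $\Omega(n/\log^3 n)$.

The underlying general theorem also gives exponential lower bounds for
resolution with $n^{2-\ve}$ extension variables, on clause-sets of length
$O(n)$, provided that the definitions are fixed before the variables are
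randomly renamed.
\end{abstract}

\tableofcontents

\section{Introduction}

Lower bounds for resolution are sensitive to the choice of variables. The
pigeonhole clause-sets need exponential refutations \cite{Haken}, but Cook's
extension makes them easy \cite{Cook}. For Extended Resolution, where new
variables can be introduced freely, no superpolynomial lower bound is known.

SAT solving uses new variables in a more limited way. A problem consists of
constraints, and usually each constraint is translated without knowledge of
the others. One would like a translation which is good in every context.
Beyersdorff and Kullmann \cite{BK} and Gwynne and Kullmann \cite{GK} measure
the quality of such representations by hardness and asymmetric width.
Following \cite{BKNW}, they use monotone circuits to show that these measures
cannot be bounded for polysize representations of the bijectivity constraint
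or of systems of XOR-constraints.

Those results hold for all representations, but they do not bound the size of
resolution proofs, which is what limits a clause-learning solver. The
size--width relation \cite{BW} needs width larger than the square root of the
number of variables, the new ones included. The aim of this report is to reach
that range, and so to obtain size lower bounds which assume nothing about the
meaning of the new variables.

\subsection{Two XOR-constraints}

Our main example is the contradictory pair of XOR-constraints considered in
\cite{BK}. The standard translation $X_1$ introduces a variable for each
partial sum. If both constraints list their variables in the same order, then
there are refutations of constant width and linear size \cite{BK,GK}. Chew and
Heule \cite{CH} studied different orders, and Chew, de Colnet, Slivovsky and
Szeider \cite{CCSS} proved an exponential resolution lower bound for a random
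order. Their proof uses that two standard translations together form a Tseitin
clause-set.

This leaves open whether a better translation of the first constraint could
cope with every order of the second. It could contain partial sums for many
orders, sorting networks, counters, or guessed values, together with any
clauses relating these. Theorem \ref{thm:xor} shows that no such translation
exists with $n^{2-\ve}$ variables and length at most $2^{cn/\log n}$. In
contrast, $O(n\log n)$ new variables suffice once the second order is known
(Lemma \ref{lem:upper}).

\subsection{Lower bounds with new variables}

Size lower bounds in the presence of extension variables are known when each
of them depends on few original variables; see \cite{ABRW,Sok} and, for
polynomial calculus, \cite{IMP}. We make no such assumption. Instead we assume
that the new variables are chosen independently of a random renaming.

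The dag-like lifting theorems \cite{GGKS,LMMPZ} handle arbitrary functions of
the inputs. Their gadgets are at least as large as the width being lifted.
That width is therefore at most the square root of the number of variables,
and the size--width relation gives nothing. The exponents in the sunflower
bounds for matching \cite{CGRSS} are also below this threshold. Our gadgets
are parities of $O(\log n)$ variables, and the randomness lies in the
partition of the variables into gadgets. This yields nearly linear width.

\subsection{The method}

The main tool is a switching lemma for sets of assignments which are only
assumed to be large in a robust sense (Lemma \ref{lem:switch}). After querying
the parities of a few blocks of a random partition, either the set has become
empty, or it can meet any further small number of parity requirements on the
blocks. The failure probability is exponentially small, so that the lemma
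applies at once to all short conjunctions of literals of a representation.

Several ingredients are borrowed. The removal of small error sets is as in
\cite{GGKS,LMMPZ}. The passage to a spread subfamily comes from work on
sunflowers \cite{ALWZ}. Hypercontractivity was applied to the parities of
random matchings in \cite{GKKRW}, and of random hypermatchings in \cite{VY}.
The decision trees are built as in the usual proofs of H{\aa}stad's switching
lemma \cite{Has}.

\subsection{Overview on results}

\begin{enumerate}
\item Theorem \ref{thm:main}: width and size lower bounds for $F\cup G$, where
  $F$ has many solutions and $G$ is locally consistent over a random partition.
\item Theorem \ref{thm:xor}: an arbitrary representation of one
  XOR-constraint, together with the standard translation of a second one in
  random order.
\item Theorem \ref{thm:er}: resolution with $n^{2-\ve}$ extension variables
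  which are fixed before a random renaming.
\end{enumerate}
The size bounds become trivial at $n^2$ variables. We do not obtain them for
all polysize representations; see Section \ref{sec:concl}.

\section{Preliminaries}

The notation follows \cite{BK}. Logarithms have base $2$.

\subsection{Clause-sets and resolution}

For a clause-set $F$, the number of variables is $n(F)$, and the number of
literal occurrences (the length) is $\ell(F)$. The unsatisfiable clause-sets
form $\Usat$, and those with clauses of length at most $3$ form
$3\text{--}\Cls$. We identify a partial assignment $\vp$ with the set of
literals it makes true, and write $\vp*F$ for its application to $F$. For a
set $C$ of literals, $\ol C$ is the set of their complements.

Consider $H\in\Usat$. The \textbf{resolution complexity} $\compr(H)$ is the
least number of distinct clauses in a resolution refutation. The
\textbf{symmetric width} $\wid(H)$ is the least $k$ such that some refutation
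uses only clauses of length at most $k$. For the \textbf{asymmetric width}
$\whd(H)$, only one parent clause of each step must have length at most $k$.
Applying a partial assignment does not increase these measures.

\subsection{Representations}

For a finite set $V$ of variables let
\[
 S_V(F):=\{p\in\{0,1\}^V : p*F \text{ is satisfiable}\}.
\]
We say that $F$ \textbf{represents} a boolean function on $V$ if $S_V(F)$ is
the set of its satisfying assignments. The variables of $F$ outside $V$ are
called new.

The \textbf{standard translation} $X_1(v_1\oplus\dots\oplus v_m=\ve)\in
3\text{--}\Cls$ consists of the prime implicates of the single equations
\[
 y_j=y_{j-1}\oplus v_j \qquad (2\le j\le m).
\]
Here $y_1$ stands for $v_1$, $y_m$ stands for the constant $\ve$, and
$y_2,\dots,y_{m-1}$ are variables used nowhere else.

\subsection{Biases of large sets}

Let $\mu$ be the uniform measure on $\{0,1\}^V$. For $T\subseteq V$ put
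$p(T):=\bigoplus_{v\in T}p(v)$. For nonempty $A\subseteq\{0,1\}^V$ let
$\beta_A(T)$ be the average of $(-1)^{p(T)}$ over $p\in A$. We need the
following standard estimate.

\begin{lem}\label{lem:level}
If $\mu(A)\ge e^{-\Delta}$ and $1\le m\le\Delta$, then
$\sum_{|T|=m}\beta_A(T)^2\le(e^2\Delta/m)^m$.
\end{lem}
\begin{proof}
The hypercontractive inequality \cite[Chapter 9]{OD} states that
$\sum_T r^{|T|}\widehat f(T)^2\le\|f\|_{1+r}^2$ for real functions $f$ on the
cube and $0\le r\le1$. The indicator function of $A$ has Fourier coefficients
$\mu(A)\beta_A(T)$, whence
\[
 \sum_T r^{|T|}\beta_A(T)^2\le\mu(A)^{-2r/(1+r)}\le e^{2r\Delta}.
\]
Take $r=m/\Delta$.
\end{proof}

\section{Extendable sets of partial assignments}

Both kinds of lower bound will follow from one consistency condition. It
combines the extension property of Atserias and Dalmau \cite{AD} with the
dynamical satisfiability of \cite{EGM}; compare also \cite{GT} and the
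$k$-consistent sets of \cite{BK}.

\begin{defi}\label{def:ext}
A nonempty set $\PP$ of partial assignments, closed under subsets, is
\textbf{$K$-extendable for $H$} if for all $\vp\in\PP$ with $|\vp|\le K$:
\begin{enumerate}
\item[(a)] for every $v\in\var(H)$ we have $\vp\cup\{v\}\in\PP$ or
  $\vp\cup\{\ol v\}\in\PP$;
\item[(b)] for every $C\in H$ there is $x\in C$ with $\vp\cup\{x\}\in\PP$.
\end{enumerate}
A literal $x$ is \textbf{possible} for $\vp$ if $\vp\cup\{x\}\in\PP$.
\end{defi}

Part 2 of the next lemma is the size--width argument of \cite{BW}. Versions
which allow long axioms are in \cite{Ku,GT}. We include the proof for the form
used here.

\begin{lem}\label{lem:ext}
Consider $H\in\Usat$ and $k\ge1$, and let $\PP$ be $2k$-extendable for $H$.
\begin{enumerate}
\item $\whd(H)>k$.
\item Every resolution refutation of $H$ in which $m$ variables occur has at
  least $\exp(k^2/(2m))$ distinct clauses.
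\end{enumerate}
\end{lem}
\begin{proof}
For Part 1 consider a derivation in which every step has a parent of length at
most $k$. We show by induction that for each of its clauses $C$ and each
$\vp\in\PP$ with $|\vp|\le k$, some literal of $C$ is possible for $\vp$. This
excludes the empty clause.

For axioms use (b). Let $C$ be the resolvent of $C_1\ni x$ and $C_2\ni\ol x$,
where $|C_1|\le k$, and assume that no literal of $C$ is possible for $\vp$.
The induction hypothesis for $C_2$ gives $\vp\cup\{\ol x\}\in\PP$. By (a) we
extend this assignment within $\PP$ to the at most $k-1$ other variables of
$C_1$. The result falsifies $C_1$, since a true literal of
$C_1\setminus\{x\}\subseteq C$ would be possible for $\vp$. Thus
$\ol{C_1}\in\PP$. No literal of $C_1$ is possible for $\ol{C_1}$,
contradicting the induction hypothesis for $C_1$.

For Part 2 note that $m\ge1$, since by (b) $H$ does not contain the empty
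clause. Assume that the refutation has fewer than $\exp(k^2/(2m))$ clauses.
Call one of them \emph{fat} for $\vp\in\PP$ if it is not satisfied by $\vp$
and has more than $k$ literals possible for $\vp$. Extending $\vp$ creates no
new fat clauses. If there are fat clauses, then some possible literal occurs
in more than a fraction $k/(2m)$ of them, and we add it to $\vp$. Starting
with the empty assignment, after at most $k$ steps we reach $\vp\in\PP$ with
$|\vp|\le k$ and without fat clauses.

Let $C^\circ$ be the set of literals of $C$ which are possible for this $\vp$.
We walk from the empty clause to an axiom, maintaining that $\vp$ does not
satisfy the current clause $C$, and that $\psi:=\vp\cup\ol{C^\circ}\in\PP$.
Since $C$ is not fat, $|\psi|\le2k$. If $C$ is a resolvent, then by (a) we
extend $\psi$ to the resolution variable. We move to the parent $C_1$ whose
resolution literal $x$ has become false. The invariant is maintained, because
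$C_1\subseteq C\cup\{x\}$. When $C$ is an axiom, (b) yields $x\in C$ with
$\psi\cup\{x\}\in\PP$. Then $x\in C^\circ$, and so $\ol x\in\psi$, a
contradiction.
\end{proof}

\section{Parities of random blocks}\label{sec:blocks}

In this section and the next, $b$ and $d$ are positive integers with
\[
 b\ge4,\qquad d\le2^{b/2},\qquad n:=db,
\]
and $V$ is a set of $n$ variables. Note that $n\le2^b$.

A \textbf{block} is a $b$-element subset of $V$, and $\Pi$ denotes a uniformly
random partition of $V$ into $d$ blocks. A \textbf{condition} $\rho$ is a set
of pairs $(B,\ve)$, with pairwise disjoint blocks $B$ and values
$\ve\in\{0,1\}$. It defines
\[
 [\rho]:=\{p\in\{0,1\}^V : p(B)=\ve\text{ for all }(B,\ve)\in\rho\}.
\]
It is a \textbf{$\Pi$-condition} if all its blocks belong to $\Pi$. Put
\[
 \Delta:=n/500,\qquad \kappa:=b!\,(8/n)^b,
\]
and let $t$ be a positive integer with $3tb\le\Delta$. For $j\le3t$ given
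disjoint blocks, the probability that all of them belong to $\Pi$ is at most
\begin{equation}\label{eq:prob}
 d^j\,\frac{(b!)^j\,(n-jb)!}{n!}\;\le\;\bigl(d\,b!\,(2/n)^b\bigr)^j
 \;\le\;\bigl(2^{-b-2}\kappa\bigr)^j .
\end{equation}

\subsection{Robust sets}

\begin{defi}
A set $A\subseteq\{0,1\}^V$ is \textbf{robust} if for every condition $\rho$
with $|\rho|\le3t$, the set $A\cap[\rho]$ is empty or has measure at least
$e^{-\Delta}$.
\end{defi}

Robustness refers to all conditions, and so does not depend on $\Pi$.

\begin{lem}\label{lem:prune}
Let $\mathcal A$ be a family of subsets of $S\subseteq\{0,1\}^V$. There is
$Y\subseteq S$ with $\mu(S\setminus Y)\le|\mathcal A|\,2^{3tb^2}e^{-\Delta}$
such that $A\cap Y$ is robust for all $A\in\mathcal A$.
\end{lem}
\begin{proof}
Start with $Y=S$. As long as some $A\cap Y\cap[\rho]$ with $|\rho|\le3t$ is
nonempty and has measure below $e^{-\Delta}$, remove it from $Y$. Each pair
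$(A,\rho)$ is used at most once. The number of conditions is at most
$(2\binom nb+1)^{3t}\le n^{3tb}\le2^{3tb^2}$.
\end{proof}

\subsection{Counting obstructions}

\begin{defi}
Let $\rho$ be a condition with $A\cap[\rho]\ne\emptyset$. Consider the
conditions $\sigma$ whose blocks are disjoint from those of $\rho$, and which
fulfil $|\rho\cup\sigma|\le3t$ and $A\cap[\rho\cup\sigma]=\emptyset$. The
inclusion-minimal ones are the \textbf{obstructions} for $(A,\rho)$.
\end{defi}

Obstructions are nonempty, and again they do not depend on $\Pi$. The
following estimate is the core of the proof.

\begin{lem}\label{lem:obstr}
If $A$ is robust and $A\cap[\rho]\neq\emptyset$, then
$\sum_\sigma\kappa^{|\sigma|}\le1$, where $\sigma$ ranges over the
obstructions for $(A,\rho)$.
\end{lem}
\begin{proof}
For a set $\gamma$ of pairs let
$\Lambda(\gamma):=\sum_{\sigma\supseteq\gamma}\kappa^{|\sigma|-|\gamma|}$,
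summing over the obstructions containing $\gamma$. Assume
$\Lambda(\emptyset)>1$, and choose $\gamma$ with maximal $\Lambda(\gamma)$.
Then $\gamma$ is contained in some obstruction. It is not itself an
obstruction, since then minimality would give $\Lambda(\gamma)=1$. So
$A':=A\cap[\rho\cup\gamma]$ is nonempty, and robustness yields
$\mu(A')\ge e^{-\Delta}$.

Choose an obstruction $\sigma\supseteq\gamma$ with probability
$\kappa^{|\sigma|-|\gamma|}/\Lambda(\gamma)$, and let
$\tau:=\sigma\setminus\gamma$. For every condition $\eta$ we have
\begin{equation}\label{eq:spread}
 \Pr[\eta\subseteq\tau]\le\kappa^{|\eta|}.
\end{equation}
Indeed, the probability is $0$ if $\eta\cap\gamma\neq\emptyset$, and otherwise
it equals $\kappa^{|\eta|}\Lambda(\gamma\cup\eta)/\Lambda(\gamma)$.

Write $\beta:=\beta_{A'}$, and let $U(\eta)$ be the union of the blocks of
$\eta$. Since $A'\cap[\tau]=\emptyset$, the product
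$\prod_{(B,\ve)\in\tau}(1+(-1)^{\ve+p(B)})$ vanishes for all $p\in A'$.
Expanding it and averaging over $A'$ gives
\[
 \sum_{\emptyset\ne\eta\subseteq\tau}|\beta(U(\eta))|\ge1 .
\]
Now use $2|\beta|\le2^{-b|\eta|}+2^{b|\eta|}\beta^2$. As
\[
 \sum_{\emptyset\ne\eta\subseteq\tau}2^{-b|\eta|}
 \le(1+2^{-b})^d-1\le e^{1/4}-1<1,
\]
for every outcome $\tau$ we obtain
\begin{equation}\label{eq:large}
 \sum_{\emptyset\ne\eta\subseteq\tau}2^{b|\eta|}\beta(U(\eta))^2>1 .
\end{equation}

We bound the expectation of this sum. Consider $1\le j\le3t$, and let
$m:=jb\le\Delta$. A set $T$ of size $m$ equals $U(\eta)$ for at most
$2^j\,m!/(b!)^j$ conditions $\eta$. By \eqref{eq:spread} and Lemma
\ref{lem:level}, the conditions with $|\eta|=j$ contribute at most
\[
 (2^b\kappa)^j\,\frac{2^j\,m!}{(b!)^j}\sum_{|T|=m}\beta(T)^2
 \;\le\;\Bigl(\frac{32m}{n}\Bigr)^m\Bigl(\frac{e^2\Delta}{m}\Bigr)^m
 \;=\;\Bigl(\frac{32e^2}{500}\Bigr)^m\;<\;2^{-m}.
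\]
Summing over $j$, the expectation is less than $1$. This contradicts
\eqref{eq:large}.
\end{proof}

\subsection{A switching lemma}

\begin{defi}
A $\Pi$-condition $\rho$ with $|\rho|\le3t$ is \textbf{full} for $A$ if
$A\cap[\rho']\ne\emptyset$ for all $\Pi$-conditions $\rho'\supseteq\rho$ with
$|\rho'|\le3t$. A \textbf{tree for $A$} is a decision tree querying parities
of blocks of $\Pi$, such that the condition $\lambda$ collected along any
branch either is full for $A$ or fulfils $A\cap[\lambda]=\emptyset$.
\end{defi}

Such a tree need not decide membership in $A$. It only decides whether $A$ can
still be met.

\begin{lem}\label{lem:switch}
Let $A$ be a robust set, fixed before $\Pi$ is chosen.
\begin{enumerate}
\item With probability at least $1-2^{-bt}$ there is a tree for $A$ of height
  at most $t$.
\item If $A\ne\emptyset$, then with probability at least $1-2^{-b-2}$ the
  empty condition is full for $A$.
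\end{enumerate}
\end{lem}
\begin{proof}
We build the tree in stages, starting with the empty condition. Suppose that a
node with condition $\rho$ has been reached, where $|\rho|\le t$. If $\rho$ is
full or $A\cap[\rho]=\emptyset$, then the node is a leaf. Otherwise some
$\Pi$-condition is an obstruction for $(A,\rho)$. We choose one and query all
its blocks. The construction fails if a condition of size greater than $t$ is
reached.

Call a sequence $(\sigma_1,\tau_1),\dots,(\sigma_r,\tau_r)$ a \emph{run} if
each $\sigma_i$ is an obstruction for $(A,\tau_1\cup\dots\cup\tau_{i-1})$, and
$\tau_i$ is a condition with the same blocks as $\sigma_i$. The set of runs
does not depend on $\Pi$. If the construction fails, then there is a run with
more than $t$ and at most $3t$ blocks, all of which belong to $\Pi$. By
\eqref{eq:prob}, for a given such run this has probability at most
\[
 2^{-bt}\prod_{i=1}^r(\kappa/4)^{|\sigma_i|}.
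\]
Fix the first $i-1$ pairs of a run. By Lemma \ref{lem:obstr}, the sum of
$(\kappa/4)^{|\sigma_i|}$ over all choices of the next pair is
$\sum_\sigma(\kappa/2)^{|\sigma|}\le1/2$. So the failure probability is at
most $2^{-bt}\sum_{r\ge1}2^{-r}=2^{-bt}$.

If $A\neq\emptyset$ and the empty condition is not full, then some obstruction
for $(A,\emptyset)$ is a $\Pi$-condition. By \eqref{eq:prob} and Lemma
\ref{lem:obstr}, this has probability at most
$\sum_\sigma(2^{-b-2}\kappa)^{|\sigma|}\le2^{-b-2}$.
\end{proof}

\section{The general lower bound}

We consider unions $F\cup G$. The clause-set $F$ is fixed before $\Pi$. The
clause-set $G$ may depend on $\Pi$, but its variables must stand for parities
inside single blocks.

\begin{defi}\label{def:cons}
Let $1\le w\le d$. A clause-set $G\in3\text{--}\Cls$ is
\textbf{$w$-consistent over $\Pi$} if there are sets $T_u\subseteq B_u\in\Pi$
for $u\in\var(G)$, with $T_u=\{u\}$ in case of $u\in V$, and a nonempty set
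$\mathcal R$ of $\Pi$-conditions, closed under subsets, such that:
\begin{enumerate}
\item If $\rho\in\mathcal R$, $|\rho|<w$, and $B\in\Pi$ does not occur in
  $\rho$, then $\rho\cup\{(B,\ve)\}\in\mathcal R$ for some $\ve$.
\item If $C\in G$, and all blocks $B_u$ for $u\in\var(C)$ occur in
  $\rho\in\mathcal R$, then for every $p\in[\rho]$ the assignment
  $u\mapsto p(T_u)$ satisfies $C$.
\end{enumerate}
\end{defi}

\begin{thm}\label{thm:main}
Let $b,d,n,V$ be as in Section \ref{sec:blocks}. Consider a clause-set $F$
with $\mu(S_V(F))\ge2^{-n/1000}$, and let $N:=|\var(F)\cup V|$. Let $k\ge1$
and $w\le d$ be integers with
\begin{equation}\label{eq:hyp}
 k\,(b^2+\log N)+\log(\ell(F)+1)\le w/10^5 .
\end{equation}
Then with probability at least $1-2^{1-b}$ over $\Pi$ the following holds. For
every $G$ which is $w$-consistent over $\Pi$, with
$\var(F)\cap\var(G)\subseteq V$ and $H:=F\cup G\in\Usat$, we have
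\[
 \whd(H)>k
 \qquad\text{and}\qquad
 \compr(H)\ge\exp\Bigl(\frac{k^2}{2\,n(H)}\Bigr).
\]
\end{thm}
\begin{proof}
Let $t:=\lfloor w/(4000b)\rfloor$. From \eqref{eq:hyp} we get $w\ge10^5b^2$,
and so $t\ge2$ and $tb\ge w/8000$. Furthermore $3t\le w$, $3tb\le\Delta$, and
$3tb^2\le3n/4000$.

\emph{The family of sets.} Let $S:=S_V(F)$. For each $p\in S$ fix a total
satisfying assignment $s_p$ of $F$ extending $p$. A \emph{basic set} has one
of the forms
\[
 \{p\in S: s_p(u)=\ve\},\ u\in\var(F)\cup V,
 \qquad
 \{p\in S:p(T)=\ve\},\ T\subseteq V,\ |T|\le b.
\]
The set $S$ itself is basic, and there are at most $2N+2n^b\le N2^{b^2}$ basic
sets. Fix an order of the literals in each clause of $F$. Let $\mathcal A$
consist of all sets
\[
 E_1\cap\dots\cap E_{2k+3}\cap
 \{p\in S:s_p\text{ falsifies all literals of }C'\},
\]
where the $E_i$ are basic, and $C'$ is empty or an initial segment of a clause
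of $F$. By \eqref{eq:hyp},
\[
 \log|\mathcal A|\le(2k+3)(b^2+\log N)+\log(\ell(F)+1)
 \le\frac{w}{20000}\le\min\Bigl(\frac{tb}2,\frac n{4000}\Bigr).
\]
Choose $Y$ by Lemma \ref{lem:prune}. The removed part has measure at most
$2^{n/1000}e^{-n/500}<2^{-n/1000}$, so $Y\ne\emptyset$.

Up to here nothing depends on $\Pi$. By Lemma \ref{lem:switch}, except with
probability at most
\[
 |\mathcal A|\,2^{-bt}+2^{-b-2}\le2^{-bt/2}+2^{-b-2}\le2^{1-b},
\]
every $A\cap Y$ with $A\in\mathcal A$ has a tree of height at most $t$, and
the empty condition is full for $Y$. Fix such a $\Pi$, and consider $G$, with
$T_u$, $B_u$ and $\mathcal R$ as in Definition \ref{def:cons}.

\emph{Live sets.} Call $A\in\mathcal A$ \emph{live} if some
$\rho\in\mathcal R$ with $|\rho|\le t$ is full for $A\cap Y$. Then $S$ is
live, and live sets are nonempty. For $A,A',A''\in\mathcal A$ we claim:
\begin{equation}\label{eq:cover}
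 \text{if $A$ is live and $A\subseteq A'\cup A''$, then $A'$ or $A''$ is live.}
\end{equation}
Let $\rho$ witness that $A$ is live. Follow first the tree for $A'\cap Y$ and
then the tree for $A''\cap Y$. Answer each query according to the current
condition, extending it within $\mathcal R$ when the block is new. We obtain
$\rho^*\in\mathcal R$ with $|\rho^*|\le3t$, which contains $\rho$ and the
conditions $\lambda',\lambda''$ of a branch of each tree. Since $\rho$ is
full, there is $p\in A\cap Y\cap[\rho^*]$, say with $p\in A'$. Then
$A'\cap Y\cap[\lambda']\ne\emptyset$, and therefore $\lambda'$ is full for
$A'\cap Y$. As $\lambda'\in\mathcal R$ and $|\lambda'|\le t$, the set $A'$ is
live.

\emph{The extendable set.} Extend $s_p$ to $\var(G)$ by $s_p(u):=p(T_u)$. This
agrees with the values already given, since only variables of $V$ are shared.
For a set $\alpha$ of literals over $\var(H)$, let $E(\alpha)$ be the set of
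$p\in S$ such that $s_p$ makes all of $\alpha$ true. Each $E(\{x\})$ is basic.
Define
\[
 \PP:=\{\alpha : |\alpha|\le2k+1,\ E(\alpha)\text{ is live}\}.
\]
Its elements are partial assignments, it contains $\emptyset$, and it is
closed under subsets by \eqref{eq:cover} with $A'=A''$.

Consider $\alpha\in\PP$ with $|\alpha|\le2k$. Property (a) of Definition
\ref{def:ext} follows directly from \eqref{eq:cover}. For (b) let
$C=\{x_1,\dots,x_r\}\in H$, listed in the fixed order if $C\in F$, and put
\[
 A_i:=E(\alpha\cup\{\ol{x_1},\dots,\ol{x_i}\})\qquad(0\le i\le r).
\]
These sets belong to $\mathcal A$: for $C\in F$ we have included the initial
segments, and for $C\in G$ we have $r\le3$. The set $A_0$ is live.

The set $A_r$ is not live. For $C\in F$ it is empty. For $C\in G$, every
$\rho\in\mathcal R$ with $|\rho|\le t$ extends to some $\rho'\in\mathcal R$
with $|\rho'|\le t+3\le3t$ in which all $B_u$ for $u\in\var(C)$ occur. Then
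$A_r\cap[\rho']=\emptyset$, and so $\rho$ is not full for $A_r\cap Y$.

Hence for some $i$ the set $A_{i-1}$ is live while $A_i$ is not. Since
$A_{i-1}\subseteq A_i\cup E(\alpha\cup\{x_i\})$, from \eqref{eq:cover} we get
$\alpha\cup\{x_i\}\in\PP$. Thus $\PP$ is $2k$-extendable for $H$, and Lemma
\ref{lem:ext} finishes the proof.
\end{proof}

\noindent Remarks:
\begin{enumerate}
\item The map $p\mapsto s_p$ is arbitrary. So the new variables of $F$ need
  not be determined by $V$, and their values need not be easy to compute.
\item There is no bound on the length of the clauses of $F$. Within the limit
  \eqref{eq:hyp} on $\ell(F)$, any implicates of $F$ may be added to it before
  $\Pi$ is chosen.
\item By Lemma \ref{lem:ext}, for a particular refutation we can replace
  $n(H)$ by the number of variables which occur in it.
\end{enumerate}

\section{Application: XOR}

For a permutation $\pi$ of $\{1,\dots,n\}$ let
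\[
 G_\pi:=X_1(v_{\pi(1)}\oplus\dots\oplus v_{\pi(n)}=0).
\]

\subsection{Representations chosen before the order}

\begin{thm}\label{thm:xor}
There is $c>0$ such that the following holds for all sufficiently large $n$.
Let $F$ represent $v_1\oplus\dots\oplus v_n=1$, with $N:=n(F)$ variables and
$\ell(F)\le2^{cn/\log n}$. For uniformly random $\pi$, with probability at
least $1-2/n^2$ the clause-set $H:=F\cup G_\pi\in\Usat$ fulfils
\[
 \whd(H)\ge\frac{c\,n}{\log n\cdot(\log^2n+\log N)},
 \qquad
 \compr(H)\ge\exp\Bigl(\frac{c\,n^2}{N\log^6n}\Bigr).
\]
\end{thm}
\begin{proof}
Let $b:=2\lceil\log n\rceil$, $d:=\lfloor n/b\rfloor$ and $r:=n-db$. Condition
on $\pi(1),\dots,\pi(r)$, and let $\psi$ set the corresponding variables to
$0$. It suffices to prove the bounds for $\psi*H$. Let $V$ consist of the
other $db$ original variables. Then $\psi*F$ represents odd parity on $V$, and
so $\mu(S_V(\psi*F))=1/2$. Cutting $v_{\pi(r+1)},\dots,v_{\pi(n)}$ into
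consecutive pieces of length $b$ yields a uniformly random partition $\Pi$ of
$V$.

We show that $\psi*G_\pi$ is $d$-consistent over $\Pi$. Let $\mathcal R$
consist of all $\Pi$-conditions in which every value is $0$. For $j>r$ let
$B_{y_j}$ be the block containing $v_{\pi(j)}$, and let $T_{y_j}$ be the part
of this block up to position $j$. For $j\le r$ let $T_{y_j}:=\emptyset$, with
an arbitrary block $B_{y_j}$. Under $u\mapsto p(T_u)$ the equation
$y_j=y_{j-1}\oplus v_{\pi(j)}$ holds identically, with two exceptions:
\begin{itemize}
\item If a block ends at position $j-1$, then the equation says that this
  block has parity $0$.
\item For $j=n$ it says that the last block has parity $0$.
\end{itemize}
In both cases the block is $B_{y_{j-1}}$, and $y_{j-1}$ occurs in all clauses
of the equation. So Definition \ref{def:cons} is fulfilled.

Now take $w:=d$ and
\[
 k:=\Bigl\lfloor\frac{d}{2\cdot10^5\,(b^2+\log N)}\Bigr\rfloor .
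\]
For small enough $c$, inequality \eqref{eq:hyp} holds for $\psi*F$. If
$k\ge1$, then Theorem \ref{thm:main} applies, with failure probability at most
$2^{1-b}\le2/n^2$, and gives $\whd(H)\ge k+1$. For $k=0$ this inequality holds
because $H$ does not contain the empty clause. The first bound follows.

If $N\le n^2$, then $k=\Omega(n/\log^3n)$, and the second bound follows from
Theorem \ref{thm:main} and $n(H)\le2N$. If $N>n^2$, it follows from
$\compr(H)\ge3$.
\end{proof}

Hardness $\hd$ and semantic space $\sspace$, as defined in \cite{BK}, fulfil
$\whd(H)\le\hd(H)$ and $\whd(H)\le\sspace(H)$, and every tree-resolution
refutation has at least $2^{\hd(H)}$ leaves (see \cite{BK} for all three
facts). Hence:

\begin{corol}
Let $F$ and $H$ be as in Theorem \ref{thm:xor}. With probability at least
$1-2/n^2$:
\begin{enumerate}
\item If $N\le n^{2-\ve}$, then $\compr(H)\ge\exp(\Omega(n^{\ve}/\log^6n))$.
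\item If $N\le n^{\log n}$, then $\whd(H)$, $\sspace(H)$ and $\hd(H)$ are
  $\Omega(n/\log^3n)$, and tree resolution needs size
  $2^{\Omega(n/\log^3n)}$.
\end{enumerate}
\end{corol}

\noindent Remarks:
\begin{enumerate}
\item Part 1 bounds the running time of every solver whose runs translate
  efficiently into resolution refutations of its input. This includes
  conflict-driven clause learning with arbitrary heuristics and restarts. It
  does not cover solvers which add variables after reading $G_\pi$, or which
  use Gaussian elimination.
\item If $F$ is itself a standard translation, then the bound of \cite{CCSS}
  is stronger than ours by logarithmic factors in the exponent.
\end{enumerate}

\subsection{New variables chosen after the order}

Independence of the order is essential in Theorem \ref{thm:xor}. The following
simple construction shows this; see \cite{CH} for short proofs by sorting in
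a system which reuses variables.

\begin{lem}\label{lem:upper}
For every $\pi$ there is a representation $F$ of
$v_1\oplus\dots\oplus v_n=1$ with $\ell(F)=O(n\log n)$ and
$\compr(F\cup G_\pi)=O(n\log n)$, where $F$ contains
$X_1(v_1\oplus\dots\oplus v_n=1)$ and adds to it only definitions of new
variables.
\end{lem}
\begin{proof}
Halve $\{1,\dots,n\}$ recursively into intervals. For each such interval $I$
define a chain of partial sums
\[
 z_{I,j}:=\bigoplus\{v_{\pi(i)}:i\le j,\ \pi(i)\in I\},
\]
with a new variable only for the $|I|$ values of $j$ at which the sum changes.
These are $O(n\log n)$ definitions.

If $I$ has the halves $I',I''$, derive $z_{I,j}=z_{I',j}\oplus z_{I'',j}$ for
increasing $j$. Each new equation follows from the preceding one and two
definitions. Let $u_0=0,u_1,\dots,u_n=1$ be the partial sums of the standard
translation in $F$. From the small intervals to the large ones, derive
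$z_{I,n}=u_{\max I}\oplus u_{\min I-1}$. For the whole interval this gives
$z_{I,n}=1$, while comparing its chain step by step with $G_\pi$ gives
$z_{I,n}=0$. Each of these $O(n\log n)$ inferences involves a bounded number
of variables, and so needs a bounded number of resolution steps.
\end{proof}

\section{Application: Extended Resolution}

A \textbf{set of definitions over $V$} introduces new variables
$e_1,e_2,\dots$ by the prime implicates of $e_i\leftrightarrow f_i$, where
$f_i$ is any boolean function of $V$ and $e_1,\dots,e_{i-1}$. For example, the
$e_i$ can be the gates of an arbitrary circuit. For such a clause-set $F$ we
have $S_V(F)=\{0,1\}^V$.

Consider an unsatisfiable $G_0\in3\text{--}\Cls$ over $z_1,\dots,z_d$. Let
$b:=2\lceil\log d\rceil$ and $|V|=n:=db$. For a partition
$\Pi=\{B_1,\dots,B_d\}$ of $V$ into blocks put
\[
 G_0^\Pi:=G_0\cup\bigcup_{i=1}^d
 X_1\Bigl(\bigl(\textstyle\bigoplus_{v\in B_i}v\bigr)\oplus z_i=0\Bigr).
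\]
Different partitions give the same clause-set up to a renaming of $V$. By
\cite{BW} there are such $G_0$ with $O(d)$ clauses and $\wid(G_0)=\Omega(d)$,
and then $\ell(G_0^\Pi)=O(n)$.

\begin{thm}\label{thm:er}
Fix $\delta>0$ and $0<\ve<1$, let $d$ be sufficiently large, and assume
$\wid(G_0)>\delta d$. Let $F$ be a set of definitions over $V$ with at most
$n^{2-\ve}$ new variables and $\ell(F)\le2^{\sqrt n}$, chosen independently of
$\Pi$. Then with probability at least $1-2/d^2$,
\[
 \compr(F\cup G_0^\Pi)\ge\exp(\Omega(n^\ve/\log^6n)).
\]
\end{thm}
\begin{proof}
Let $w:=\lfloor\delta d\rfloor\ge3$. Since $\wid(G_0)>w$, by \cite{AD} there
is a nonempty set of partial assignments to $z_1,\dots,z_d$, closed under
subsets and falsifying no clause of $G_0$, in which every element of size less
than $w$ can be extended to any further variable. Replacing $z_i$ by $B_i$
turns it into a set $\mathcal R$ of $\Pi$-conditions.

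Let $T_{z_i}:=B_{z_i}:=B_i$, and give every partial sum its initial part of
the respective block. The clauses of the translations $X_1$ then hold
identically. So $G_0^\Pi$ is $w$-consistent over $\Pi$. Theorem \ref{thm:main}
applies with $k=\Omega(d/b^2)=\Omega(n/\log^3n)$, and the union has
$O(n^{2-\ve})$ variables.
\end{proof}

This is not a lower bound for Extended Resolution itself. The definitions may
not depend on $\Pi$, and in particular they may not mention the $z_i$.

\section{Conclusion and outlook}\label{sec:concl}

A representation of a single XOR-constraint with $n^{2-\ve}$ variables and
polynomial length cannot give short resolution refutations against all
reorderings of the standard translation. For every polynomial number of
variables, the asymmetric width remains nearly linear. Three questions are
left open.

\begin{quest}
Does a superpolynomial size bound hold in Theorem \ref{thm:xor} for all
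polysize representations? The restriction to fewer than $n^2$ variables comes
only from Part 2 of Lemma \ref{lem:ext}.
\end{quest}

\begin{quest}
Can both XOR-constraints be given arbitrary subquadratic representations? Our
proof uses that the second one can be cut into blocks.
\end{quest}

\begin{quest}
Is there an analogue for two contradictory cardinality constraints? Lemma
\ref{lem:obstr} uses that the parity of a block is uncorrelated with every
proper subset of its variables, which fails for the number of ones in a block.
\end{quest}

\end{document}
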